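# TD(0) Is Never Slower than the Residual Gradient Algorithm If and Only If States Are Sampled Uniformly

Claude

*Autonomous unpublished manuscript*

## Abstract

Schoknecht and Merke (2003) proved that synchronous tabular TD(0) converges asymptotically faster than the residual gradient (RG) algorithm if the states are sampled uniformly and the TD matrix has real eigenvalues. We compare the two algorithms without either hypothesis. Real eigenvalues turn out to be unnecessary, whereas every non-uniform sampling admits a chain on which RG wins. We also determine by how much RG can win. At optimal learning rates, the worst-case ratio of the effective condition numbers is exactly $\min\{\sqrt\chi,\,1/(1-\gamma)\}$, where $\gamma$ is the discount factor and $\chi$ is the mean state frequency divided by the smallest one. The corresponding exact constant is $\chi$ for state aggregation and $(1+\gamma)/(1-\gamma)$ for on-policy data with arbitrary linear features. Finally, we prove that TD(0) is also faster in mean square under asynchronous uniform updates, for all non-trivial deterministic systems and a large class of stochastic ones.

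## 1. Introduction

Many methods in Reinforcement Learning (RL) repeatedly evaluate a fixed policy, that is, they estimate the discounted reward that the policy collects from each state. The standard tool for this task is TD(0) (Sutton, 1988). Since TD(0) can diverge when function approximation meets off-policy data, Baird (1995) introduced the residual gradient (RG) algorithm, which performs gradient descent on the squared Bellman error. Experiments suggest that RG pays for its stability with slow convergence.

Schoknecht and Merke (2003) proved this for synchronous updates of a tabular value function. They assume that all states are sampled equally often and that the TD matrix has only real eigenvalues. With optimal learning rates, TD(0) is then strictly faster, unless the RG matrix is a multiple of the identity. The eigenvalue hypothesis already fails for a cycle of three states. Their paper names complex eigenvalues and function approximation as open cases.

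The closest later result is due to Sharifnassab and Sutton (2023, Theorem 3.1). For uniform sampling and non-terminating chains, it bounds the condition number of the tabular Bellman error from below by $(1-\gamma h)^2/(4(1-\gamma)^2)$, where $h$ is the mean self-loop probability. Together with the $\gamma$-contraction property of the Bellman operator, this decides the comparison when $(1-\gamma h)^2>4(1-\gamma^2)$. Li (2008) compares worst-case cumulative errors of TD(0) and RG, and Scherrer (2010) compares their fixed points. Yao (2007) uses the theorems of Perron–Frobenius and Gershgorin to order the rates of preconditioned TD methods. For asynchronous updates, Frommer and Szyld (2023) and Sharifnassab and Sutton (2026) prove upper bounds for randomised relaxation and for TD(0), respectively.

In this paper we compare the two algorithms for every chain, every discount factor in $(0,1)$ and every sampling that covers the states. Our main theorem gives the exact worst-case ratio of their speeds. It shows that TD(0) is at least as fast on all chains precisely when the sampling is uniform. We then obtain the exact ratios for two kinds of linear function approximation and extend the comparison to asynchronous updates.

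## 2. Synchronous Reinforcement Learning

### 2.1. Policy Evaluation from Stored Transitions

We use the setting of Schoknecht and Merke (2003). The states are $1,\dots,N$, the discount factor satisfies $0<\gamma<1$, and $T$ is a list of $m$ transitions $(x,z,r)$ from $x$ to $z$ with reward $r$. State $i$ is the starting state of $d_i\ge1$ transitions, and $D=\operatorname{diag}(d_i)$. The stochastic matrix $P$ contains the relative transition frequencies in $T$, and $R$ is the vector of mean rewards. We put

$$B=I-\gamma P .$$

Value functions have the form $\Phi w$, where $\Phi\in\mathbb R^{N\times F}$ has full column rank. The tabular case is $\Phi=I$. We write $\mathbf 1$ for the all-ones vector and $u_i$ for the $i$-th unit vector. The norm $\|\cdot\|$ is Euclidean, and $\|f\|_D^2=\sum_i d_i|f_i|^2$.

The imbalance of the sampling is measured by

$$\chi=\frac{m}{N d_{\min}},\qquad \Delta=\frac{d_{\max}}{d_{\min}} .$$

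We have $1\le\chi\le\Delta$, and each of these numbers equals one exactly when the sampling is uniform.

### 2.2. The TD(0) and the Residual Gradient Algorithm

With learning rate $\alpha>0$, the synchronous updates are

$$\begin{aligned}
\text{TD(0):}\quad w^{n+1}&=w^n+\alpha\,\Phi^\top D\,(R-B\Phi w^n),\\
\text{RG:}\quad w^{n+1}&=w^n+\alpha\,\Phi^\top B^\top D\,(R-B\Phi w^n).
\end{aligned}$$

Let $e^n$ be the difference between $w^n$ and the fixed point of the respective algorithm. Each step multiplies $e^n$ by $I-\alpha M$ for TD(0) and by $I-\alpha H$ for RG, where

$$M=\Phi^\top DB\Phi,\qquad H=\Phi^\top B^\top DB\Phi. \tag{1}$$

These are the matrices $-A_{TD}$ and $-A_{RG}$ of Schoknecht and Merke. The matrix $H$ is symmetric and positive definite. We denote its extreme eigenvalues by $\mu_-\le\mu_+$.

## 3. Asymptotic Convergence

### 3.1. Asymptotic Convergence Rate

The worst-case asymptotic convergence rate of $e^{n+1}=(I-\alpha C)e^n$ is the spectral radius $c(\alpha)=\varrho(I-\alpha C)$, in every norm (Varga, 1962). To compare running times we rescale it.

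**Definition 1** *Let $c^*=\inf_{\alpha>0}c(\alpha)$. If $c^*<1$, the* effective condition number *of the iteration is*

$$K=\frac{1+c^*}{1-c^*}.$$

Asymptotically, reducing the error by the factor $\exp(1)$ takes $1/\ln(1/c^*)$ steps. This number lies between $(K-1)/2$ and $K/2$, so $K$ is essentially twice an iteration count. The subscripts $TD$ and $RG$ refer to $C=M$ and $C=H$.

### 3.2. Optimal Learning Rate

For a complex spectrum $\sigma(C)$, discs take the place of intervals. Let

$$\mathcal D[a,b]=\{\lambda\in\mathbb C:\ |\lambda|^2-(a+b)\operatorname{Re}\lambda+ab\le0\} \tag{2}$$

be the closed disc that has the real interval $[a,b]$ as a diameter. Nested intervals give nested discs.

**Lemma 1** *If $\sigma(C)\subset\mathcal D[a,b]$ with $0<a\le b$, then $K\le b/a$. Equality holds if $a$ and $b$ are eigenvalues of $C$.*

Proof: For $\alpha=2/(a+b)$, the map $\lambda\mapsto1-\alpha\lambda$ sends $\mathcal D[a,b]$ onto the disc of radius $(b-a)/(b+a)$ about zero. Conversely, the identity $b(1-\alpha a)-a(1-\alpha b)=b-a$ gives $\max\{|1-\alpha a|,|1-\alpha b|\}\ge(b-a)/(b+a)$ for every $\alpha$. □

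In particular $K_{RG}=\mu_+/\mu_-$. In the tabular case, the Rayleigh quotients of $H$ at $u_i$ and at $\mathbf 1$ give

$$\mu_+\ge d_iB_{ii}^2\quad\text{for all } i,\qquad \mu_-\le(1-\gamma)^2\,\frac mN. \tag{3}$$

### 3.3. Comparison of TD(0) and RG

We can now state the main result. Its proof is given in the appendix.

**Theorem 1** *Let $\Phi=I$, and let $T$ be any transition set in which every state occurs as a starting state.*

*(a) We have*

$$K_{TD}\le\min\Big\{\sqrt\chi,\ \frac1{1-\gamma}\Big\}\,K_{RG}. \tag{4}$$

*This is sharp. For every $\gamma$ and every $\chi_0\ge1$, the supremum of $K_{TD}/K_{RG}$ over all $N$ and all $T$ with $\chi\le\chi_0$ equals $\min\{\sqrt{\chi_0},1/(1-\gamma)\}$.*

*(b) We have*

$$K_{TD}\le\sqrt\Delta\,\big(2\sqrt{K_{RG}}-1\big). \tag{5}$$

*In particular, TD(0) is strictly faster whenever $K_{RG}\ge4\Delta$.*

*(c) If the sampling is uniform, then $c^*_{TD}<c^*_{RG}$, except for $P=I$, where both rates are zero. Conversely, for every $\gamma$ and every non-uniform vector of relative state frequencies, there is a transition set with these relative frequencies for which $c^*_{RG}<c^*_{TD}$.*

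*(d) For every sampling and every common learning rate $0<\alpha\le1/d_{\max}$, we have $c_{TD}(\alpha)<c_{RG}(\alpha)$.*

Part (c) contains the theorem of Schoknecht and Merke. It removes their hypothesis on the eigenvalues and shows that their hypothesis on the sampling cannot be weakened. The other parts describe what remains true under non-uniform sampling. RG can gain at most the factor in (4). It can win only if $K_{RG}<4\Delta$, and it never wins at a small common learning rate.

Optimal learning rates depend on the spectrum, and asymptotic rates can hide long transients. Under uniform sampling both drawbacks can be avoided.

**Corollary 1** *Let $\Phi=I$, $D=kI$ and $P\ne I$. Put $p=\min_iP_{ii}$ and $\theta=\gamma(1-p)/(1-\gamma p)$. With the learning rate $\alpha_0=1/(k(1-\gamma p))$, TD(0) satisfies*

$$\|e^n\|_\infty\le\theta^n\|e^0\|_\infty,\qquad\|Be^n\|_\infty\le\theta^n\|Be^0\|_\infty$$

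*for all $n$ and $e^0$. For RG with any learning rate there is an $e^0\ne0$ such that $\|e^n\|_\infty\ge(c^*_{RG})^n\|e^0\|_\infty$ for all $n$, and*

$$1-c^*_{RG}\le\frac{2(1-\theta)^2}{1+(1-\theta)^2}<1-\theta .$$

Proof: The matrix $I-\alpha_0M=\gamma(P-pI)/(1-\gamma p)$ is nonnegative, has row sums $\theta$ and commutes with $B$. For RG, take a dominant eigenvector of the symmetric matrix $I-\alpha H$. Finally, (3) gives $K_{RG}\ge(1-\gamma p)^2/(1-\gamma)^2=(1-\theta)^{-2}$, and we have $1-c^*_{RG}=2/(K_{RG}+1)$ and $0<\theta<1$. □

## 4. Applications

We first consider the deterministic cycle on three states with $D=I$. The eigenvalues of $M$ are $1-\gamma$ and a pair $\lambda,\bar\lambda$ with $\operatorname{Re}\lambda=1+\gamma/2$ and $|\lambda|^2=1+\gamma+\gamma^2$. At $\alpha=1$, all eigenvalues of $I-\alpha M$ have modulus $\gamma$. A smaller $\alpha$ increases $1-\alpha(1-\gamma)$. A larger $\alpha$ increases $|1-\alpha\lambda|$, because $\operatorname{Re}\lambda<|\lambda|^2$. Hence $c^*_{TD}=\gamma$. As $M$ is normal, we obtain

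$$K_{TD}=\frac{1+\gamma}{1-\gamma}>\frac{\sqrt{1+\gamma+\gamma^2}}{1-\gamma}=\sqrt{K_{RG}} .$$

The proof of Schoknecht and Merke rests on the inequality $K_{TD}\le\sqrt{K_{RG}}$, which therefore fails for complex spectra. Letting $\gamma\to1$ shows that the exponent $1/2$ of $K_{RG}$ in (5) is optimal, and that the coefficient $2$ cannot be lowered below $2/\sqrt3$.

Next, take two states and $\gamma=0.9$. Let $T$ consist of 100 transitions $1\to1$ and one transition $2\to1$. Then $M$ has the eigenvalues $10$ and $1$, while $H$ has trace $2.81$ and determinant $1$. This gives $c^*_{RG}\approx0.702$ and $c^*_{TD}\approx0.818$. Thus RG can win on a tabular problem with a real spectrum.

Finally, Schoknecht and Merke study two policies in a rooms gridworld with $\gamma=0.9$. For the deterministic one, they report that TD(0) with its optimal learning rate reaches a Bellman error above $10^{24}$ before it converges. Corollary 1 covers every uniformly sampled policy in this gridworld without computing a spectrum. If some state has no self transition, TD(0) with $\alpha_0$ is the ordinary Bellman iteration. Its largest Bellman residual is then multiplied by at most $0.9$ in every step, while no learning rate gives RG a rate below $99/101$.

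## 5. Reinforcement Learning with Linear Function Approximation

With function approximation the two algorithms generally have different fixed points, and each rate refers to the algorithm's own limit. Since TD(0) may diverge, a comparison requires a restriction on the features or on the data. We treat one restriction of each kind. The proofs are in the appendix.

In *state aggregation* the states are partitioned into $F$ cells, and the columns of $\Phi$ are the indicator vectors of the cells. Let $\tilde d_a$ be the number of transitions that start in cell $a$, and put $\tilde\chi=m/(F\tilde d_{\min})$. The sampling inside a cell may be non-uniform.

**Theorem 2** *For state aggregation we have $K_{TD}\le\tilde\chi\,K_{RG}$. For every $\gamma$ and every $\chi_0\ge1$, the supremum of $K_{TD}/K_{RG}$ over all aggregation problems with $\tilde\chi\le\chi_0$ equals $\chi_0$. If all cells are sampled equally often, then $K_{TD}\le2\sqrt{K_{RG}}-1$, and TD(0) is strictly faster as soon as some transition leaves its cell.*

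Now let the features be arbitrary, and let $d'_j$ be the number of transitions that end in state $j$. We call $T$ *on-policy* if $d'_j=d_j$ for all $j$, which means that the sampling distribution is stationary for $P$.

**Theorem 3** *Suppose that $\beta=\gamma\max_j\sqrt{d'_j/d_j}<1$. Then, for every $\Phi$ of full column rank,*

$$K_{TD}\le\frac{1+\beta}{1-\beta}\,K_{RG}.$$

*For on-policy data the factor is $(1+\gamma)/(1-\gamma)$, and it is attained for every $\gamma$.*

## 6. Asynchronous Reinforcement Learning

In practice both algorithms usually process one transition at a time. Let $\Phi=I$ and $D=kI$. In each step, draw a transition $(x,z,r)$ independently and uniformly from $T$, and put $g=u_x-\gamma u_z$. TD(0) adds $\alpha(r-g^\top w)u_x$ to $w$, and RG adds $\alpha(r-g^\top w)g'$.

We allow both usual versions of RG. In the single-sample version, $g'=g$. In the double-sample version of Baird (1995), $g'=u_x-\gamma u_{z'}$, where $z'$ is an independent second successor of $x$ drawn according to $P$.

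Let $e^n$ now be the difference of two runs that see the same samples. It evolves as $e^{n+1}=Ue^n$, where $U=I-\alpha u_xg^\top$ for TD(0) and $U=I-\alpha g'g^\top$ for RG. The *mean-square rate* is

$$s(\alpha)=\limsup_{n\to\infty}\ \max_{\|e^0\|=1}\big(\mathbb E\|e^n\|^2\big)^{1/n}.$$

If transitions and rewards are deterministic, the true value function is a constant run, so $s$ is the rate of convergence to it. Otherwise a constant learning rate generally leaves some noise, and $s$ is the rate at which the initial values are forgotten.

**Theorem 4** *Let $q>0$ be the fraction of transitions in $T$ with $z\ne x$. For both versions of RG and all $\alpha>0$,*

$$s_{TD}(1)=1-\frac{1-\gamma^2}N,\qquad s_{RG}(\alpha)\ge1-\frac{2(1-\gamma)^2}{\gamma qN}.$$

*Moreover, $s_{TD}(1)<s_{RG}(\alpha)$ for all $\alpha>0$ if either (i) every state has only one successor, or (ii) $2\gamma q\ge1-\gamma^2$.*

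Case (i) needs no condition on $\gamma$. For $\gamma=0.9$, case (ii) applies as soon as $11\%$ of the transitions change the state. The proof is in the appendix.

## 7. Conclusions

We compared synchronous TD(0) and RG on all tabular problems. TD(0) is at least as fast on every chain if and only if the sampling is uniform, and the worst-case ratio of the effective condition numbers is $\min\{\sqrt\chi,1/(1-\gamma)\}$. We also found the exact worst-case ratios for state aggregation and for on-policy linear features, and we proved a mean-square comparison for asynchronous updates.

Two questions remain open. The best leading coefficient in (5) lies between $2/\sqrt3$ and $2$, but we have not determined it. Theorem 4 does not decide the comparison for stochastic systems with $2\gamma q<1-\gamma^2$.

## Appendix

We use two classical theorems (Horn & Johnson, 1985). By the Perron–Frobenius theorem, the spectral radius of a nonnegative matrix is an eigenvalue with a nonnegative eigenvector. By Gershgorin's theorem applied to $\operatorname{diag}(v)^{-1}C\operatorname{diag}(v)$, for every $\lambda\in\sigma(C)$ and every positive vector $v$ there is an $i$ with

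$$|C_{ii}-\lambda|\,v_i\le\sum_{j\ne i}|C_{ij}|v_j. \tag{6}$$

Let $C$ be a real square matrix with nonpositive off-diagonal entries and positive row sums. For $\zeta=\max_iC_{ii}$, the matrix $\zeta I-C$ is nonnegative with row sums below $\zeta$. Hence $\tau(C)=\zeta-\varrho(\zeta I-C)$ is positive. It is the smallest real eigenvalue of $C$ and has a nonnegative eigenvector. For any real $a<\tau(C)$, the vector

$$v=(C-aI)^{-1}\mathbf 1=\sum_{k\ge0}(\zeta-a)^{-k-1}(\zeta I-C)^k\mathbf 1$$

is positive and satisfies

$$\sum_{j\ne i}|C_{ij}|v_j<(C_{ii}-a)v_i\quad\text{for all } i. \tag{7}$$

The following lemma combines two known devices. One is a diagonal scaling that depends on the point to be excluded, as in the minimal Gerschgorin sets of Varga (1965). The other is interpolation by Hölder's inequality, as in Ostrowski's inclusion theorem (Horn & Johnson, 1985, Section 6.4).

**Lemma 2** *For such a matrix $C$, let $\|C\|_\infty=\max_i\sum_j|C_{ij}|$. Then $\sigma(C)\subset\mathcal D[\tau(C),\|C\|_\infty]$.*

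Proof: A point $\lambda$ outside this disc lies on the boundary of a concentric disc $\mathcal D[a,b]$ with $a<\tau(C)$ and $b>\|C\|_\infty$. Put $t=(\operatorname{Re}\lambda-a)/(b-a)\in[0,1]$. For real $y$ we have

$$|y-\lambda|^2=(1-t)(y-a)^2+t(b-y)^2. \tag{8}$$

Indeed, both sides are monic quadratics in $y$, and equality in (2) shows that they agree at $y=a$ and $y=b$.

Take $v$ as in (7), and note that $\sum_{j\ne i}|C_{ij}|<b-C_{ii}$. For every $i$, Hölder's inequality gives

$$\begin{aligned}
\sum_{j\ne i}|C_{ij}|v_j^{1-t}&\le\Big(\sum_{j\ne i}|C_{ij}|v_j\Big)^{1-t}\Big(\sum_{j\ne i}|C_{ij}|\Big)^{t}\\
&<(C_{ii}-a)^{1-t}(b-C_{ii})^t\,v_i^{1-t}\ \le\ |C_{ii}-\lambda|\,v_i^{1-t}.
\end{aligned}$$

The last step follows from (8) and the weighted inequality of arithmetic and geometric means. By (6) with the vector $(v_j^{1-t})_j$, the point $\lambda$ is not an eigenvalue. □

Some examples below use real weights $d_i$ and real probabilities. Scaling $D$ changes neither $K_{TD}$ nor $K_{RG}$, so all rational data can be realised by transition sets. In these examples $M$ is triangular up to a permutation of the indices. By Lemma 1, both $K_{TD}$ and $K_{RG}$ are then continuous in the parameters, and rational approximation does not change the suprema.

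### Proof of Theorem 1

Here $M=DB$ and $H=B^\top M=M^\top D^{-1}M$. Lemma 2 applies to $M$. Write $\tau=\tau(M)$, and choose $v\ge0$ with $Mv=\tau v$ and $\|v\|=1$.

We first relate $\mu_-$ to $\tau$. From $Hv=\tau B^\top v$ we get

$$\mu_-\le v^\top Hv=\tau(1-\gamma v^\top Pv)\le\tau.$$

If $\mu_-=\tau$, then $v$ minimises the Rayleigh quotient. Thus $Hv=\tau v$, and so $P^\top v=0$. This is impossible, since $\mathbf 1^\top P^\top v=\mathbf 1^\top v>0$. Therefore

$$\mu_-<\tau. \tag{9}$$

We also have $\mu_-\le v^\top Hv=\tau^2v^\top D^{-1}v\le\tau^2/d_{\min}$. Multiplying this by the second inequality in (3) and taking square roots gives

$$\mu_-\le(1-\gamma)\sqrt\chi\;\tau. \tag{10}$$

*Part (a), upper bound.* The $i$-th absolute row sum of $M$ is

$$d_i\big(2B_{ii}-(1-\gamma)\big)\le\frac{d_iB_{ii}^2}{1-\gamma}\le\frac{\mu_+}{1-\gamma}, \tag{11}$$

where we used $(B_{ii}-(1-\gamma))^2\ge0$ and (3). Lemmas 1 and 2 yield

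$$K_{TD}\le\frac{\mu_+}{(1-\gamma)\tau}=\frac{\mu_-}{(1-\gamma)\tau}\,K_{RG}.$$

Now (9) and (10) give (4).

*Part (a), sharpness.* For $\chi_0=1$ take $P=I$ and $D=I$. Otherwise fix $1<t<\min\{\sqrt{\chi_0},1/(1-\gamma)\}$, and define $p\in(0,1)$ by $1-\gamma p=t(1-\gamma)$. Take $\ell$ absorbing states of weight $t^2$. Add one state of weight $1$, which stays with probability $p$ and moves to each absorbing state with probability $(1-p)/\ell$. Then $\chi<t^2<\chi_0$.

The matrix $M$ is triangular with diagonal entries $t(1-\gamma)$ and $t^2(1-\gamma)$, so $K_{TD}=t$. The matrix $D^{1/2}B$ differs from $t(1-\gamma)I$ in a single row, by a vector of norm $\gamma(1-p)/\sqrt\ell$. Since $H=(D^{1/2}B)^\top(D^{1/2}B)$, we get $K_{RG}\to1$ as $\ell\to\infty$. Letting $t$ approach its upper limit proves the claim.

*Part (b).* Let $C=D^{1/2}B$, so that $H=C^\top C$ and $M=D^{1/2}C$. The singular values of $C$ lie in $[\sqrt{\mu_-},\sqrt{\mu_+}]$. Hence $\tau(C)\ge\sqrt{\mu_-}$ and $C_{ii}\le\sqrt{\mu_+}$.

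Fix $0<a<\sqrt{\mu_-}$ and take the positive vector of (7) for $C$. Applying (6) to $M$ with this vector, every eigenvalue of $M$ lies in one of the discs $\mathcal D[\sqrt{d_i}\,a,\ \sqrt{d_i}\,(2C_{ii}-a)]$. All of these are contained in

$$\mathcal D\big[\sqrt{d_{\min}}\,a,\ \sqrt{d_{\max}}\,(2\sqrt{\mu_+}-a)\big].$$

Lemma 1 and $a\to\sqrt{\mu_-}$ give (5). If $K_{RG}\ge4\Delta$, then $K_{TD}<2\sqrt{\Delta K_{RG}}\le K_{RG}$.

*Part (c).* Let the sampling be uniform. If $P=I$, then $M$ and $H$ are positive multiples of the identity, and both rates are zero. Otherwise some $B_{ii}>1-\gamma$, so $K_{RG}>1$ by (3). Then (5) gives $K_{TD}\le2\sqrt{K_{RG}}-1<K_{RG}$.

Now let $\Delta>1$. Put $J=\{i:d_i=d_{\min}\}$ and fix a state $k$ with $d_k=d_{\max}$. Let each state in $J$ move to $k$ with a small rational probability $\varepsilon$ and stay otherwise. Let all other states be absorbing. Then

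$$B=(1-\gamma)(I+tL),\qquad t=\frac{\gamma\varepsilon}{1-\gamma},\qquad L=\sum_{i\in J}u_i(u_i-u_k)^\top .$$

The matrix $M$ is triangular up to a permutation, and $K_{TD}=\Delta/(1+t)$ for small $t$. Furthermore,

$$(1-\gamma)^{-2}H=D+t(DL+L^\top D)+O(t^2).$$

The principal submatrix of $DL+L^\top D$ on $J$ is $2d_{\min}I$, and the one on $\{i:d_i=d_{\max}\}$ is zero. Under a symmetric perturbation, the first-order changes of an eigenvalue are the eigenvalues of the perturbation compressed to its eigenspace. Hence $K_{RG}=\Delta/(1+2t)+O(t^2)$, which is smaller than $K_{TD}$ for small $t>0$.

*Part (d).* For $\alpha\le1/d_{\max}$ the matrix $I-\alpha M$ is nonnegative. Its spectral radius is therefore its largest real eigenvalue, $1-\alpha\tau$. By (9), this is less than $1-\alpha\mu_-\le c_{RG}(\alpha)$. □

### Proof of Theorem 2

Put $\tilde D=\Phi^\top D\Phi=\operatorname{diag}(\tilde d_a)$. The matrix $\tilde P=\tilde D^{-1}\Phi^\top DP\Phi$ is stochastic, and $M=\tilde D\tilde B$ with $\tilde B=I-\gamma\tilde P$. Let $\Phi_a$ be the $a$-th column of $\Phi$. The Cauchy–Schwarz inequality and the identity $\Phi\mathbf 1=\mathbf 1$ give

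$$\mu_+\ge\|B\Phi_a\|_D^2\ge\frac{(\Phi_a^\top DB\Phi_a)^2}{\|\Phi_a\|_D^2}=\tilde d_a\tilde B_{aa}^2,\qquad\mu_-\le(1-\gamma)^2\frac mF. \tag{12}$$

The Gershgorin discs of $M$ are $\mathcal D[\tilde d_a(1-\gamma),\ \tilde d_a(2\tilde B_{aa}-(1-\gamma))]$. As in (11), their right endpoints are at most $\mu_+/(1-\gamma)$. Hence

$$K_{TD}\le\frac{\mu_+}{(1-\gamma)^2\tilde d_{\min}}\le\tilde\chi\,K_{RG}.$$

If all $\tilde d_a$ are equal, put $y=\max_a\tilde B_{aa}/(1-\gamma)$. The discs give $K_{TD}\le2y-1$, and (12) gives $K_{RG}\ge y^2$. If some transition leaves its cell, then $y>1$, so $K_{TD}<K_{RG}$.

It remains to prove sharpness. For $\chi_0=1$ take $P=\Phi=D=I$. Otherwise fix $1<t<\chi_0$ and put $\varepsilon=(t-1)(1-\gamma)^2/(\gamma^2\ell)$. Cell $0$ consists of one absorbing state of weight $1$. Each cell $a=1,\dots,\ell$ has an absorbing state of weight $t$ and a state of weight $\varepsilon$ that moves to cell $0$.

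Then $M$ is triangular with diagonal entries $1-\gamma$ and $t(1-\gamma)+\varepsilon$. So $K_{TD}\to t$ and $\tilde\chi\to t$ as $\ell\to\infty$. With sums over $a=1,\dots,\ell$, the choice of $\varepsilon$ gives

$$\begin{aligned}
w^\top Hw&=(1-\gamma)^2\Big(w_0^2+t\sum_aw_a^2\Big)+\varepsilon\sum_a(w_a-\gamma w_0)^2\\
&=t(1-\gamma)^2\|w\|^2+\varepsilon\sum_aw_a^2-2\varepsilon\gamma w_0\sum_aw_a .
\end{aligned}$$

The last two terms together have modulus at most $\varepsilon(1+\sqrt\ell)\|w\|^2$, and $\varepsilon(1+\sqrt\ell)\to0$. Thus $K_{RG}\to1$. Now let $t\to\chi_0$. □

### Proof of Theorem 3

As in Tsitsiklis and Van Roy (1997), Jensen's inequality gives, for all $f\in\mathbb C^N$,

$$\|\gamma Pf\|_D^2\le\gamma^2\sum_jd'_j|f_j|^2\le\beta^2\|f\|_D^2 .$$

Let $Mw=\lambda w$ with $w\in\mathbb C^F$ and $\|w\|=1$. Put $f=\Phi w$ and $\mu=\|Bf\|_D^2$. By (1), $\mu\in[\mu_-,\mu_+]$ and $\lambda=\bar f^\top DBf$. Expanding $\|f-Bf\|_D^2\le\beta^2\|f\|_D^2$ gives

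$$(1-\beta^2)\|f\|_D^2-2\operatorname{Re}\lambda+\mu\le0.$$

Since $|\lambda|^2\le\mu\|f\|_D^2$, it follows that $(1-\beta^2)|\lambda|^2-2\mu\operatorname{Re}\lambda+\mu^2\le0$. By (2), this means

$$\lambda\in\mathcal D\Big[\frac\mu{1+\beta},\frac\mu{1-\beta}\Big]\subset\mathcal D\Big[\frac{\mu_-}{1+\beta},\frac{\mu_+}{1-\beta}\Big].$$

Lemma 1 yields the bound.

For equality, take two states that move to each other, with $D=I$ and $\Phi=B^{-1}$. These features give $H=I$, as observed by Sharifnassab and Sutton (2023). The matrix $M=B^{-1}$ has the eigenvalues $1/(1\pm\gamma)$, so $K_{TD}=(1+\gamma)/(1-\gamma)$. □

### Proof of Theorem 4

*The rate of TD(0).* With $\alpha=1$, an update replaces $e_x$ by $\gamma e_z$. Each step therefore multiplies the vector $(\mathbb E[e_i^2])_i$ by $(1-1/N)I+(\gamma^2/N)P$. This matrix is nonnegative with all row sums equal to $1-(1-\gamma^2)/N$. That number is thus an upper bound for $s_{TD}(1)$, and it is attained for $e^0=\mathbf 1/\sqrt N$.

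*A variational bound for RG.* Fix $\alpha$ and put $\eta=N(1-s_{RG}(\alpha))$. The strict comparison in the theorem is the statement $\eta<1-\gamma^2$.

Consider the map $\mathcal T(X)=\mathbb E[UXU^\top]$ on symmetric matrices with the Frobenius inner product. It is self-adjoint, because $U$ and $U^\top$ have the same distribution. We have

$$\|\mathcal T^n(e^0e^{0\top})\|_F=\|\mathbb E[e^ne^{n\top}]\|_F\le\mathbb E\|e^n\|^2,$$

and the matrices $e^0e^{0\top}$ span the symmetric matrices. Hence $s_{RG}(\alpha)\ge\varrho(\mathcal T)\ge\langle X,\mathcal T(X)\rangle/\|X\|_F^2$ for every symmetric $X\ne0$. Expanding gives

$$\langle X,\mathcal T(X)\rangle=\|X\|_F^2-2\alpha\,\mathbb E[(Xg)^\top Xg']+\alpha^2\,\mathbb E[(g^\top Xg)(g'^\top Xg')].$$

Write $\mathbb E_i$ for the expectation given $x=i$. In both versions of RG we have $\mathbb E_i[(Xg)^\top Xg']\le\mathbb E_i\|Xg\|^2$ and $\mathbb E_i[(g^\top Xg)(g'^\top Xg')]\ge(\mathbb E_i[g^\top Xg])^2$. Therefore

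$$\eta\,\|X\|_F^2\le\sum_{i=1}^N\Big(2\alpha\,\mathbb E_i\|Xg\|^2-\alpha^2\big(\mathbb E_i[g^\top Xg]\big)^2\Big). \tag{13}$$

*The general bound and case (ii).* Let $S$ be a nonempty set of states that no transition enters or leaves. Let $q_S$ be the fraction of its transitions with $z\ne x$. The mean of $\|g\|^2$ over the transitions in $S$ is $\omega=(1-\gamma)^2+2\gamma q_S$.

Apply (13) to $X=\operatorname{diag}(\mathbf 1_S)$, using the Cauchy–Schwarz inequality, and to $X=\mathbf 1_S\mathbf 1_S^\top/|S|$. This gives

$$\eta\le1-(1-\alpha\omega)^2,\qquad\eta<2\alpha(1-\gamma)^2. \tag{14}$$

If $\eta>0$, the first inequality gives $\alpha<2/\omega$, and the second then gives $\eta<4(1-\gamma)^2/\omega$. Taking for $S$ the set of all states proves the lower bound on $s_{RG}$.

Next we show that

$$2\gamma q_S\ge1-\gamma^2\quad\Longrightarrow\quad\eta<1-\gamma^2. \tag{15}$$

The hypothesis says that $\omega\ge2(1-\gamma)$. If $\eta\ge1-\gamma^2$, the first inequality in (14) gives $\alpha\le(1+\gamma)/\omega$. The second then gives $\eta<1-\gamma^2$, a contradiction. This proves (15), and with it case (ii).

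*Case (i).* Let $z(i)$ be the successor of $i$, and let $h_j=B^{-1}u_j$. The $k$-th entry of $h_j$ is the sum of $\gamma^n$ over all $n\ge0$ with $z^n(k)=j$. If $x=i$, then $g^\top$ is the $i$-th row of $B$, so $g^\top h_j=\delta_{ij}$.

For a nonempty set $J$ of states, insert $X=\sum_{j\in J}h_jh_j^\top/\|h_j\|^2$ into (13). With $\Gamma_{ij}=(h_i^\top h_j)^2/(\|h_i\|^2\|h_j\|^2)$ we obtain

$$\eta\sum_{i,j\in J}\Gamma_{ij}\le\sum_{j\in J}\Big(1-\big(1-\alpha/\|h_j\|^2\big)^2\Big). \tag{16}$$

Suppose first that every cycle of the map $z$ is a fixed point. Since $q>0$, the map is not the identity and hence not a permutation. So some state $i$ has no predecessor, and $\|h_i\|=1$. There is also a fixed point $j$, and $\|h_j\|\ge1/(1-\gamma)$.

If $\alpha>1+\gamma$, then (16) with $J=\{i\}$ gives $\eta<1-\gamma^2$. If $\alpha\le1+\gamma$, then $\alpha/\|h_j\|^2\le(1+\gamma)(1-\gamma)^2<1-\gamma$, and (16) with $J=\{j\}$ gives the same conclusion.

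Suppose now that $z$ has a cycle $J$ of length at least two. If $\gamma\ge1/2$, let $S$ be the set of states whose orbit reaches $J$. No transition enters or leaves $S$, and $q_S=1$, so (15) applies.

It remains to treat $\gamma<1/2$. We claim that

$$\sum_{i,j\in J}\Gamma_{ij}\ge|J|(1+2\gamma^2). \tag{17}$$

Let $|J|\ge3$. We have $h_{z(i)}\ge\gamma h_i\ge0$ entrywise, so $\Gamma_{i,z(i)}\ge\gamma^2\|h_i\|^2/\|h_{z(i)}\|^2$. The product of these lower bounds around the cycle is $\gamma^{2|J|}$, so their sum is at least $|J|\gamma^2$. The pairs $(i,i)$, $(i,z(i))$ and $(z(i),i)$ with $i\in J$ are all distinct, and (17) follows.

Let $J=\{i,j\}$. For each $k$, the $k$-th entries of $h_i$ and $h_j$ form a multiple of $(1,\gamma)$ or of $(\gamma,1)$. Hence

$$h_i^\top h_j=\frac{\gamma}{1+\gamma^2}\big(\|h_i\|^2+\|h_j\|^2\big).$$

This gives $\Gamma_{ij}\ge4\gamma^2/(1+\gamma^2)^2\ge2\gamma^2$, and (17) follows again.

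The right-hand side of (16) is at most $|J|$. By (17), $\eta\le1/(1+2\gamma^2)$, which is less than $1-\gamma^2$ for $0<\gamma<1/2$. □
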